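# A sharp lower limit for the knot search in a semiparametric model for longitudinal data

Claude

*Autonomous unpublished manuscript*

## Summary

Spline M-estimators for partially linear longitudinal models are computed after the number of knots has been chosen by an information criterion, and this choice is then ignored in inference on the regression coefficients. We ask from how few knots the search may start if that inference is to be valid uniformly over Hölder balls.

Let the time effect have smoothness $r>1$ and the mean of the covariates smoothness $s$, neither exceeding the order of the splines. We assume a bounded number of visits per subject and errors with a common marginal law and unspecified within-subject dependence. The search must end at a number of knots that would be adequate if fixed in advance and is at most $n^\kappa$, with $\kappa<1/3$.

Under regularity conditions, when BIC is minimised globally and $s>1/2$, the $t$-statistic is uniformly asymptotically normal if and only if the starting point is of larger order than $(\log n)^{1/(2s-1)}$. When $s\le 1/2$, or when the search stops at the first local minimum, the threshold is $n^{1/(2r+2s)}$. For starting points of smaller order, the minimal coverage tends to zero. For cubic splines and a fixed smooth covariate mean, we find the worst-case bias at the logarithmic threshold in closed form.

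*Some key words:* B-spline; Information criterion; Longitudinal data; M-estimator; Post-selection inference.

## 1. Introduction

Suppose that subject $i$, for $i=1,\dots,m$, is observed at times $t_{ij}\in[0,1]$, for $j=1,\dots,n_i$, and let $n=\sum n_i$. He, Zhu & Fung (2002) studied the model

$$y_{ij}=x_{ij}^T\beta_0+f_0(t_{ij})+e_{ij},\qquad x_{ij}=g(t_{ij})+\eta_{ij}\in\mathbb R^p, \tag{1.1}$$

in which subjects are independent and the dependence within a subject is left open. They replaced $f_0$ by a regression spline, minimised a convex loss, and proved asymptotic normality of the estimator of $\beta_0$ for a nonrandom number of knots. For practical use they proposed the first local minimum of a Schwarz-type criterion, over a range whose two ends are of order $n^{1/5}$. They also remarked that the choice matters less for $\beta_0$ than for $f_0$.

This paper concerns the lower end of that range, which we call the floor. The criterion rewards only the fit to the response. It may therefore discard a small component of $f_0$ that is correlated with $g$, and so bias the estimator of $\beta_0$. How high must the floor be to prevent this?

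Earlier work brackets the answer widely. With a bounded floor we meet the familiar failure of naive inference after consistent model selection (Leeb & Pötscher, 2005). Rivoirard & Rousseau (2012) found a related bias for priors of random dimension. At the other extreme, a least squares series estimator with $k$ terms has negligible bias when $n^{1/2}k^{-r-s}\to0$, where $r$ and $s$ are the smoothness indices of $f_0$ and $g$ (Donald & Newey, 1994). Imposing an undersmoothing condition on every candidate, as in Kang (2021), leads to a floor that is a power of $n$.

Chen & Shiau (1994) and Qiu, Luedtke & Carone (2021) justify data-driven smoothing at a fixed data distribution, which does not settle uniformity. The usual way to obtain uniformity is to change the procedure by also selecting terms that predict the covariate (Belloni, Chernozhukov & Hansen, 2014; Belloni, Chernozhukov & Kato, 2015).

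We keep the single selection and give a necessary and sufficient condition on the floor, which to our knowledge is the first. Under the assumptions of §3, a power of $\log n$ suffices when the criterion is minimised globally and $s>1/2$, and we identify the power. For cubic splines and $s=4$ it is $1/7$. The reason is that a selected model has beaten the nested models with $2,4,8,\dots$ times as many knot intervals, and these comparisons bound the omitted signal at each scale. The first local minimum need not make them, and it requires the same polynomial floor as a nonrandom choice.

Section 2 describes the procedure, §3 gives the results, and §4 illustrates them. Proofs are in the Appendix.

## 2. Estimation procedure

Fix an order $q\ge2$, with $q=4$ for cubic splines. Let $F_n$ be the empirical distribution function of the $t_{ij}$. Let $\mathcal S_k$ be the space of splines of order $q$ with simple interior knots $F_n^{-1}(i/k)$, for $i=1,\dots,k-1$. These spaces are not nested in general, but $\mathcal S_k\subset\mathcal S_l$ when $k$ divides $l$.

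For a convex loss $\rho$, let $(\hat\beta_k,\hat f_k)$ be any minimiser in

$$R_k=\min_{\beta\in\mathbb R^p,\;w\in\mathcal S_k}\ \sum_{i,j}\rho\{y_{ij}-x_{ij}^T\beta-w(t_{ij})\}.$$

Up to an additive constant, the criterion is

$$\mathrm{BIC}(k)=\log R_k+\lambda_nk/n\qquad(1\le k_0\le k\le k_1). \tag{2.1}$$

The floor $k_0$ and the ceiling $k_1$ are nonrandom and depend on $n$. Schwarz-type criteria take $\lambda_n$ proportional to $\log n$.

We consider two selectors $\hat k$. The *global minimum* minimises (2.1). The *first local minimum* is the smallest $k\in[k_0,k_1)$ with $\mathrm{BIC}(k)\le\mathrm{BIC}(k+1)$, or $k_1$ if there is none. The global minimum has the property

$$\mathrm{BIC}(\hat k)\le\mathrm{BIC}(2^j\hat k)\quad\text{for all }j\ge1\text{ with }2^j\hat k\le k_1. \tag{2.2}$$

Inference uses the sandwich formula of He et al. (2002) at $\hat k$. Let $\psi$ be the right derivative of $\rho$ and let $\hat e_{ij}$ be the residuals. Let $x^*_{ij}$ be the residuals from the least squares regression of the covariates on $\mathcal S_{\hat k}$. With a bandwidth $\alpha_n\to0$ such that $\alpha_n\ge1/\log n$, put

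$$\hat K=\frac1n\sum_{i,j}\frac{\psi(\hat e_{ij}+\alpha_n)-\psi(\hat e_{ij}-\alpha_n)}{2\alpha_n}\,x^*_{ij}x_{ij}^{*T},\qquad \hat S=\frac1n\sum_i\sum_{j,l}\psi(\hat e_{ij})\psi(\hat e_{il})\,x^*_{ij}x_{il}^{*T}.$$

For a fixed vector $a\neq0$, the $t$-statistic is

$$T_n=n^{1/2}a^T(\hat\beta_{\hat k}-\beta_0)\big/(a^T\hat K^{-1}\hat S\hat K^{-1}a)^{1/2}.$$

## 3. Asymptotic theory

Let $\mathcal H^r$ be a ball of fixed positive radius, centred at zero, in the Hölder space of order $r$ on $[0,1]$. For integer $r$ this means that the derivative of order $r-1$ is Lipschitz.

*Assumption 1.* The $n_i$ are bounded. The $t_{ij}$ are nonrandom and $\sup|F_n-F|=O(n^{-1/2}\log n)$, where $F$ has a positive Lipschitz density on $[0,1]$.

*Assumption 2.* The $\eta_{ij}$ are uniformly bounded, have mean zero, are independent between subjects and are independent of the errors. Also $n^{-1}\sum E(\eta_{ij}\eta_{ij}^T)\to K$, a positive definite matrix.

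*Assumption 3.* The errors are independent between subjects and each has the law of a fixed variable $e$. Also $n^{-1}\operatorname{var}\{\sum\eta_{ij}\psi(e_{ij})\}\to S$, a positive definite matrix.

*Assumption 4.* The loss is convex and nonnegative, $0<\mu=E\rho(e)<\infty$, all moments of $\psi(e)$ are finite, and $\sup_u\{\psi(u+1)-\psi(u)\}<\infty$. The function $\Psi(u)=E\psi(e+u)$ has a Lipschitz derivative near zero, with $\Psi(0)=0$ and $\Psi'(0)=b>0$.

*Assumption 5.* We have $1<r\le q$, $0<s\le q$, $\lambda_n\to\infty$ and $\lambda_n=O(\log n)$. The ceiling satisfies $n^{1/2}k_1^{-r-s}\to0$ and $k_1\le n^\kappa$ for some $\kappa<1/3$.

No model is imposed on the dependence of the errors, or of the $\eta_{ij}$, within a subject. Assumption 4 accommodates least squares, Huber's loss and quantile losses. For least absolute deviations it holds if $e$ is integrable, has median zero and has a positive Lipschitz density near zero. Assumption 5 says that the largest candidate would be adequate if fixed in advance, and it implies $r+s>3/2$.

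With the design and the laws of the $\eta_{ij}$ and $e_{ij}$ held fixed, define

$$d_n=\sup_{f_0,g}\ \sup_z\,|\mathrm{pr}(T_n\le z)-\Phi(z)|.$$

Here $f_0$ ranges over $\mathcal H^r$ and each coordinate of $g$ over $\mathcal H^s$. Thus $d_n\to0$ means that the usual tests and intervals are uniformly valid at all levels.

**Theorem 1.** *Suppose that Assumptions 1–5 hold and that $\hat k$ is the global minimum. Let*

$$k^*=\begin{cases}\lambda_n^{1/(2s-1)} & (s>1/2),\\ n^{1/(2r+2s)} & (s\le1/2).\end{cases}$$

*Then $d_n\to0$ if and only if $k_0/k^*\to\infty$. If $k_0/k^*\to0$, then $\inf_{f_0,g}\mathrm{pr}(|T_n|\le z)\to0$ for every $z$. The condition $k_0/k^*\to\infty$ is also sufficient for any selector satisfying (2.2).*

For $s>1/2$ the threshold does not involve the smoothness of $f_0$. As $s$ decreases to $1/2$ it remains a power of $\lambda_n$, and at $s=1/2$ it jumps to $n^{1/(2r+1)}$.

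The use of approximate score equations to remove the bias of a sieve estimator is classical (Shen, 1997). The index $1/2$ is the Donsker boundary familiar from plug-in estimation; see Bickel & Ritov (2003). In our proof the selection rule itself supplies approximate score equations in spaces larger than the one fitted.

**Theorem 2.** *Suppose that Assumptions 1–5 hold and that $\hat k$ is the first local minimum. Whatever the value of $s$, $d_n\to0$ if and only if $k_0/n^{1/(2r+2s)}\to\infty$. If this ratio tends to zero, then $\inf_{f_0,g}\mathrm{pr}(|T_n|\le z)\to0$ for every $z$. If it tends to infinity, then $d_n\to0$ for every selector in $[k_0,k_1]$.*

Under our assumptions, Theorem 2 justifies the range of order $n^{1/5}$ whenever $r+s>5/2$. It also shows that a polynomial floor cannot be avoided with that stopping rule.

Our last result describes the logarithmic threshold itself. Let

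$$\sigma^2=a^TK^{-1}SK^{-1}a,\qquad Z_n=\sigma^{-1}n^{-1/2}a^TK^{-1}\sum_{i,j}\eta_{ij}\psi(e_{ij}).$$

The variable $Z_n$ does not depend on $f_0$ or $g$, and it is asymptotically standard normal by Lyapunov's theorem.

**Theorem 3.** *Suppose that Assumptions 1–5 hold with $q=s=4$, that $\hat k$ is the global minimum, and that $\lambda_nk_0^{-7}\to\omega\in(0,\infty)$. Let $g$ be fixed, with a Lipschitz fourth derivative. Put $g_a=a^TK^{-1}g$ and suppose that*

$$I^2=\int_0^1\{g_a^{(4)}(t)\}^2F'(t)^{-7}\,dt>0.$$

*Define*

$$B^*=c_*\,\frac{(2b\mu\omega)^{1/2}I}{\sigma},\qquad c_*=\frac{(1-2^{-8})^{1/2}}{(1-2^{-7/2})\sqrt{1209600}}. \tag{3.1}$$

*Then $\sup_{f_0\in\mathcal H^r}\mathrm{pr}(|T_n-Z_n|>B^*+\epsilon)\to0$ for every $\epsilon>0$, and $T_n-Z_n\to B^*$ in probability along some sequence of functions in $\mathcal H^r$. Consequently*

$$\sup_{f_0\in\mathcal H^r}\mathrm{pr}(T_n>z)\to1-\Phi(z-B^*). \tag{3.2}$$

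Thus $B^*$ is exactly the amount that must be added to a one-sided critical value to restore its level.

## 4. Illustration

Consider least squares with one covariate and uniform times. Let the $\eta_{ij}$ be independent across visits, with variance $\sigma_\eta^2$. Replacing $\omega$ by $\lambda_nk_0^{-7}$ in (3.1) gives

$$B^*\approx0.000995\,\lambda_n^{1/2}k_0^{-7/2}\,\|g^{(4)}\|_{L^2}/\sigma_\eta,$$

whatever the dependence among the errors.

Take $g(t)=2^{1/2}\sigma_\eta\cos(4\pi t)$, $n=10^4$ and $\lambda_n=\log n$. For $k_0=5$, $7$ and $10$, formula (3.2) gives worst-case sizes of about $8.5\%$, $5.9\%$ and $5.3\%$ for a nominal $5\%$ one-sided test. These are evaluations of the limit, not simulation results. Squaring the sample size raises the floor needed for a given $B^*$ by the factor $2^{1/7}$, or about $10\%$.

A full search is not needed for the sufficiency part of Theorem 1. Minimising (2.1) over $k_0,2k_0,4k_0,\dots$ satisfies (2.2) and takes $O(\log n)$ fits.

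## Appendix

### Preliminaries

It suffices to argue along an arbitrary sequence of pairs $(f_0,g)$. We write $f=f_0$ and $\lambda=\lambda_n$, and $C,c$ denote positive constants that may change. Terms $o_p$ and $O_p$ are uniform in $k,l\le k_1$ and in the vectors concerned. Inequalities between random quantities hold simultaneously with probability tending to one.

Functions are identified with their vectors of values at the design points. We put $\langle u,v\rangle=n^{-1}u^Tv$ and $\|u\|^2=\langle u,u\rangle$, and apply this notation to matrices column by column. Let $P_k$ be the projection on $\mathcal S_k$, let $X=g+\eta$ be the covariate matrix, and let $\psi_0$ be the vector of the $\psi(e_{ij})$. Write $g_k=g-P_kg$.

For $k\le n^{2/5}$, the knots $\xi_i$ satisfy $F(\xi_i)=i/k+o(1/k)$. The design within each knot interval is asymptotically uniform after rescaling. With $N_i$ the B-splines, we therefore have the standard bounds

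$$\inf_{w\in\mathcal S_k}\|f-w\|_\infty\le Ck^{-r},\qquad \Big\|\sum c_iN_i\Big\|^2\asymp k^{-1}\sum c_i^2,\qquad \|P_ku\|_\infty\le C\|u\|_\infty; \tag{A.1}$$

see Schumaker (1981), Demko (1977) and Zhou, Shen & Wolfe (1998). In particular $\|g_k\|_\infty\le Ck^{-s}$, and $\|w\|_\infty\le Ck^{1/2}\|w\|$ for $w\in\mathcal S_k$.

Let $U_k=\operatorname{span}(\mathcal S_k,g,f)$ and $V_k=\operatorname{span}(\mathcal S_k,X,f)$. Suppose that $\zeta$ consists of independent centred blocks of bounded size with bounded eighth moments, and that $M$ is a nonrandom projection of rank $O(k)$. Then $E(\zeta^TM\zeta)\le Ck$. Two applications of Burkholder's inequality bound the fourth central moment of $\zeta^TM\zeta$ by $C(\operatorname{tr}M^2)^2\le Ck^2$. Summing Markov's inequality over $k$, conditionally on $\eta$ in the second case, gives

$$n\|\mathrm{proj}_{U_k}\eta\|^2=O_p(k),\qquad n\|\mathrm{proj}_{V_k}\psi_0\|^2=O_p(k). \tag{A.2}$$

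Since $\langle\eta,\eta\rangle\to K$ in probability, it follows that

$$|\gamma|+\|u\|\le C\|\eta\gamma+u\|\qquad(\gamma\in\mathbb R^p,\ u\in U_k). \tag{A.3}$$

For every $d\ge2$ we also have $E|n^{1/2}\langle g_k,\psi_0\rangle|^d\le C_d\|g_k\|^d$. Taking $d>1/s$ gives

$$\max_{k'\le k\le k_1}|n^{1/2}\langle g_k,\psi_0\rangle|=o_p(1)\quad\text{if }k'\to\infty. \tag{A.4}$$

Finally, let $Q(\delta)=\sum\rho(e_{ij}-\delta_{ij})$, so that $Q(0)=n\mu+o_p(n)$. Then $R_k$ is the minimum of $Q$ over

$$\mathcal D_k=\{X\gamma+w-f:\gamma\in\mathbb R^p,\ w\in\mathcal S_k\}\subset V_k.$$

It is attained at $\hat\delta_k=X\hat\gamma_k+\hat f_k-f$, where $\hat\gamma_k=\hat\beta_k-\beta_0$.

**Lemma 1.** *Fix $c>0$. For $\delta,z\in V_l$ with $\|\delta\|_\infty,\|z\|_\infty\le n^{-c}$, put $W=\sum z_{ij}^2(|\delta_{ij}|+|z_{ij}|)$. Then*

$$Q(\delta+z)-Q(\delta)=-n\langle z,\psi_0+\Psi(-\delta)\rangle+\tfrac12bn\|z\|^2+\mathcal E, \tag{A.5}$$

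*where*

$$|\mathcal E|\le C\{W+(Wl\log n)^{1/2}+\|z\|_\infty\,l\log n+n^{-1}\}.$$

*In particular $\mathcal E=o_p(n\|z\|^2+l)$, and*

$$Q(\delta)-Q(0)=\tfrac12bn\|\delta\|^2+o_p(n\|\delta\|^2+\lambda l). \tag{A.6}$$

*Proof.* Condition on $\eta$. For scalar $\delta$ and $z$,

$$\rho(e-\delta-z)-\rho(e-\delta)+z\psi(e)=\int_0^z\{\psi(e)-\psi(e-\delta-u)\}\,du.$$

By Assumption 4, this variable has mean $-z\Psi(-\delta)+bz^2/2+O\{z^2(|\delta|+|z|)\}$ and is bounded by $C|z|$. Since $\psi$ is monotone with bounded increments, its second moment is at most $Cz^2(|\delta|+|z|)$. It is also Lipschitz in $(\delta,z)$, with a nonrandom constant.

Group the terms by subject and apply Bernstein's inequality on an $n^{-10}$-net in the supremum norm. The net has at most $\exp(Cl\log n)$ points, so a union bound over the net and over $l$ proves (A.5).

The second bound on $\mathcal E$ follows from $W\le2n^{1-c}\|z\|^2$. For (A.6), expand about zero and use (A.2) and $\lambda\to\infty$. ∎

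**Lemma 2.** *Fix $c,C'>0$. Suppose that $\epsilon\ge\inf_{w\in\mathcal S_k}\|f-w\|_\infty+(\lambda k/n)^{1/2}$ and $k\epsilon\le n^{-c}$. Then $R_k\le Q(0)+Cn\epsilon^2$, and every $\delta\in\mathcal D_k$ with $Q(\delta)\le Q(0)+C'n\epsilon^2$ satisfies*

$$\|\delta\|\le C\epsilon,\qquad\|\delta\|_\infty\le Ck^{1/2}\epsilon.$$

*Moreover, for all $k\le k_1$,*

$$R_k\ge Q(0)-o_p(\lambda k). \tag{A.7}$$

*Proof.* The bound on $R_k$ is (A.6) evaluated at a best uniform approximation to $f$. By (A.1) and (A.3), every $\delta\in\mathcal D_k$ satisfies $\|\delta\|_\infty\le Ck^{1/2}(\|\delta\|+\epsilon)$.

If $\|\delta\|>M\epsilon$ for a large constant $M$, then (A.6) applies to $\delta'=M\epsilon\delta/\|\delta\|\in V_k$. By convexity,

$$Q(\delta)-Q(0)\ge Q(\delta')-Q(0)\ge bM^2n\epsilon^2/4,$$

which contradicts the hypothesis.

For (A.7) we may suppose that $R_k\le Q(0)$. Take a multiple $l$ of $k$ in $(k_1/2,k_1]$, and put

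$$\epsilon_n=Ck_1^{-r}+(\lambda k_1/n)^{1/2}.$$

Assumption 5 gives $k_1\epsilon_n\le n^{-c}$. The first part, applied to $\hat\delta_k\in\mathcal D_l$, gives $\|\hat\delta_k\|_\infty\le n^{-c}$. Now use (A.6) in $V_k$. ∎

Call $k$ *regular* if $k\|\hat\delta_k\|\le n^{-c}$ and $\|\hat\delta_k\|_\infty\le n^{-c}$, for a fixed $c>0$. Put $v_k=\psi_0+\Psi(-\hat\delta_k)$.

**Lemma 3.** *Let $k=\hat k$ be regular with probability tending to one, and let $\|g_k\|_\infty=o_p(1)$. Then $\hat K\to bK$ and $\hat S\to S$ in probability, and*

$$\{bK+o_p(1)\}n^{1/2}\hat\gamma_k=n^{1/2}\langle\eta,\psi_0\rangle+n^{1/2}\langle g_k,v_k\rangle+o_p(1). \tag{A.8}$$

*The middle term on the right may be replaced by*

$$bn^{1/2}\langle g_k,f\rangle+n^{1/2}\langle g_k,\psi_0\rangle+O(n^{1/2}\|g_k\|_\infty\|\hat\delta_k\|^2). \tag{A.9}$$

*Proof.* Let $X^*=X-P_kX=\eta-P_k\eta+g_k$. By (A.1) and (A.2), $\|X^*-\eta\|_\infty=o_p(1)$.

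Apply (A.5) with $\delta=\hat\delta_k$ and $z=X^*\gamma$, where $|\gamma|=n^{-1/2}/\log n$. The left side is nonnegative. Since $W\le C(\|\hat\delta_k\|+n^{-1/2})$, the remainder is $O(n^{-c})$, while $n\|z\|^2=O(\log^{-2}n)$. The direction of $\gamma$ is arbitrary, so

$$n^{1/2}\langle X^*,v_k\rangle=o_p(1).$$

By (A.2),

$$n^{1/2}|\langle P_k\eta,v_k\rangle|=O_p(k^{1/2})\{(k/n)^{1/2}+\|\hat\delta_k\|\}=o_p(1).$$

Write $\hat\delta_k=\eta\hat\gamma_k+u$ with $u\in U_k$. By (A.3) and Assumption 4,

$$\Psi(-\hat\delta_k)=\Psi(-u)-b\eta\hat\gamma_k+O(n^{-c}|\hat\gamma_k|).$$

The space $U_k$ is nonrandom. Hoeffding's inequality on a net, as in Lemma 1, therefore gives

$$n^{1/2}|\langle\eta,\Psi(-u)\rangle|\le C\|u\|(k\log n)^{1/2}+o(1)=o_p(1).$$

These four displays prove (A.8). For (A.9), use $\Psi(-\hat\delta_k)=-b\hat\delta_k+O(\hat\delta_k^2)$ and $g_k\perp\mathcal S_k$, and absorb $\langle g_k,X\rangle=o_p(1)$ into the left side.

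For $u\in\{0,\pm\alpha_n\}$, monotonicity gives

$$|\psi(\hat e_{ij}+u)-\psi(e_{ij}+u)|\le\psi(e_{ij}+u+n^{-c})-\psi(e_{ij}+u-n^{-c}).$$

The right side is bounded and has mean $O(n^{-c})=o(\alpha_n)$. We may thus replace $(\hat e_{ij},x^*_{ij})$ by $(e_{ij},\eta_{ij})$ in $\hat K$ and $\hat S$. Chebyshev's inequality then gives their limits. ∎

The next lemma is where the selection rule enters.

**Lemma 4.** *Let $s>1/2$ and let $k=\hat k$ satisfy (2.2). Then $k$ is regular with probability tending to one. Let $\tilde g$ be a fixed linear combination of the coordinates of $g$ such that $\|(P_{2l}-P_l)\tilde g\|\le Al^{-s}$ for $k_0\le l\le k_1/2$. Then*

$$n^{1/2}|\langle\tilde g-P_k\tilde g,v_k\rangle|\le\{1+o_p(1)\}\frac{A(2b\mu\lambda)^{1/2}k_0^{1/2-s}}{1-2^{1/2-s}}+o_p(1).$$

*Proof.* Let $l_j=2^jk$, and choose $J\ge0$ with $l_J\in(k_1/2,k_1]$. By (2.2) and Lemma 2,

$$R_k\le R_{l_J}\exp(\lambda k_1/n)\le Q(0)+Cn\epsilon_n^2.$$

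Lemma 2 in $\mathcal D_{l_J}$ shows that $\|\hat\delta_k\|\le C\epsilon_n$ and that $k$ is regular. By (A.6), $R_k=n\mu+o_p(n)$.

For $l=l_j$ with $1\le j\le J$, put $z=P_lv_k/b$. Then $\|z\|_\infty\le Ck_1^{1/2}\epsilon_n$ and $\hat\delta_k+z\in\mathcal D_l$. Hence (A.5) gives

$$R_l\le R_k-n\|P_lv_k\|^2/(2b)+o_p(n\|P_lv_k\|^2+l).$$

On the other hand, (2.2) gives $R_k-R_l\le R_k\lambda(l-k)/n$. Therefore

$$n\|P_lv_k\|^2\le\Lambda^2(l-k),\qquad\Lambda^2=\{2b\mu+o_p(1)\}\lambda.$$

Put $c_j=n^{1/2}\|(P_{l_{j+1}}-P_{l_j})v_k\|$. The spaces are nested, so $\sum_{i\le j}c_i^2\le\Lambda^2k\sum_{i\le j}2^i$ for every $j<J$. Summation by parts against decreasing weights yields

$$\sum_{j<J}2^{-j(s+1/2)}c_j^2\le\Lambda^2k\sum_{j\ge0}2^{j(1/2-s)}.$$

By the Cauchy–Schwarz inequality,

$$n^{1/2}|\langle(P_{l_J}-P_k)\tilde g,v_k\rangle|\le Ak^{-s}\sum_{j<J}2^{-js}c_j\le\frac{A\Lambda k^{1/2-s}}{1-2^{1/2-s}}.$$

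By (A.4), the remaining term $n^{1/2}\langle\tilde g-P_{l_J}\tilde g,v_k\rangle$ is $o_p(1)+O_p(n^{1/2}k_1^{-s}\epsilon_n)$. This is $o_p(1)$ by Assumption 5 and $s>1/2$. ∎

The lower bounds use functions that are invisible to the scores of a given spline space.

**Lemma 5.** *For an integer $\nu\le n^{2/5}$ and $A\to0$, there is a smooth $f$ with $\|f\|\ge cA$ and $\sup|f^{(j)}|\le CA\nu^j$ for $0\le j\le q$, such that $\Psi(f)\perp\mathcal S_\nu$ and*

$$\|P_lf\|\le C(l/\nu+A)\|f\|\qquad(l\le\nu).$$

*Proof.* Rescale a knot interval of $\mathcal S_\nu$ to $\tau\in[0,1]$. Let $\chi$ be smooth, positive on $(0,1)$ and zero elsewhere, and let $\Xi(u)=\int_0^u\Psi$. On this interval set $f=A\chi(\tau)\{\tau^q-w(\tau)\}$, where the polynomial $w$ of degree less than $q$ minimises $\sum\chi^{-1}\Xi(f)$ over the interior design points.

This objective is convex in $w$. On bounded sets of polynomials it equals $\{b/2+O(A)\}A^2\sum\chi(\tau^q-w)^2$. The design in the interval is asymptotically uniform, so the minimiser is uniformly bounded and the stated bounds on $f$ and its derivatives follow. The first-order conditions make $\Psi(f)$ orthogonal to every piecewise polynomial of degree less than $q$ on these intervals.

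By (A.1) and the bound $|N_i'|\le Cl$, each $w\in\mathcal S_l$ is within $C(l/\nu)\|w\|$ of a function constant on these intervals. Hence $\|P_l\Psi(f)\|\le C(l/\nu)\|f\|$. Finally, $f=\Psi(f)/b+O(A^2)$. ∎

### Proof of Theorems 1 and 2

Put

$$B_n'=n^{1/2}k_0^{-r-s},\qquad B_n=\min(\lambda^{1/2}k_0^{1/2-s},\,B_n').$$

Since $\lambda\to\infty$ and $\lambda=O(\log n)$, we have $B_n\to0$ if and only if $k_0/k^*\to\infty$. Likewise $B_n\to\infty$ if and only if $k_0/k^*\to0$.

*Sufficiency.* Suppose that $B_n'\to0$. Lemma 2 applies to every candidate with $\epsilon=Ck^{-r}+(\lambda k/n)^{1/2}$, so all candidates are regular. By (A.1) and (A.4), expression (A.9) is

$$O_p(B_n'+\lambda k_1n^{-1/2})+o_p(1)=o_p(1).$$

Thus $T_n=Z_n+o_p(1)$ for every selector. If instead $s>1/2$, $\lambda k_0^{1-2s}\to0$ and (2.2) holds, the same conclusion follows from Lemma 4 and (A.8).

*Necessity: construction.* Let $\bar B_n$ denote $B_n$ for the global minimum and $B_n'$ for the first local minimum. Pass to a subsequence on which $\bar B_n$ has a limit in $(0,\infty]$.

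If the limit is finite, then $k_0\to\infty$, and we take $M$ to be a large fixed integer. Otherwise let $M\to\infty$ with $M\le\log n$ and $M^{r+s}=o(\bar B_n)$. In both cases $\nu=2Mk_0\to\infty$.

Take $f$ from Lemma 5 with

$$A=c\min\{\nu^{-r},(\lambda k_0/n)^{1/2}\}\quad\text{or}\quad A=c\min\{\nu^{-r},\lambda^{1/4}\nu^sn^{-1/2}\},$$

for the global minimum and the first local minimum respectively. Let $g=c\nu^{-s}A^{-1}f\,Ka$. For small $c$, both functions lie in their Hölder balls.

Put $B=n^{1/2}A\nu^{-s}$. Then $B$ is bounded away from zero, and it tends to infinity if $\bar B_n$ does. In both cases $k_0A\le n^{-c}$, because $\kappa<1/3$ and $r>1$. By Lemma 2, every candidate $l\le2k_0$ is regular, with $\|\hat\delta_l\|^2\le C(A^2+\lambda l/n)$.

*Necessity: selection.* We claim that $\hat k\le2k_0$ with probability tending to one. This is trivial if $k_1\le2k_0$.

For the global minimum, (A.6) gives $R_{k_0}\le Q(-f)\le Q(0)+\mu\lambda k_0/2$ when $c$ is small. With (A.7), this shows that $\mathrm{BIC}(l)>\mathrm{BIC}(k_0)$ for all $l>2k_0$.

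For the first local minimum, write $\hat\delta_{2k_0}=-f+z$, where $z=X\gamma+w$ and $w\in\mathcal S_{2k_0}\subset\mathcal S_\nu$. Then $\langle w,\Psi(f)\rangle=0$, $\langle X,\Psi(f)\rangle=O_p(Bn^{-1/2})$ and $|\gamma|\le C\|z\|$. By (A.2) and (A.5),

$$R_{2k_0}\ge Q(-f)-O_p(B^2+k_0)\ge R_{k_0}-o_p(\lambda k_0),$$

since $B\le\lambda^{1/4}$. Hence $\mathrm{BIC}(2k_0)>\mathrm{BIC}(k_0)$, and the search stops before $2k_0$.

*Necessity: bias.* As $\|g\|_\infty\le C\nu^{-s}\to0$, Lemma 3 applies. The moment bound preceding (A.4) shows that the second term of (A.9) is $O_p(\nu^{-s}k_0^{1/d})=o_p(1)$, uniformly over $l\le2k_0$. The third term is $o_p(B)$.

Lemma 5 gives $\|P_lf\|\le\|f\|/2$ for large $M$. The first term of (A.9) is therefore $Ka$ times a positive number of exact order $B$. Thus $T_n\ge Z_n+cB$ with probability tending to one. It follows that $\mathrm{pr}(T_n\le0)$ stays away from $1/2$, and that $T_n\to\infty$ in probability when $\bar B_n\to\infty$. ∎

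### Proof of Theorem 3

Norms of $1$-periodic functions are taken in $L^2[0,1]$. Let

$$G(\tau)=-2\sum_{\nu\ge1}(2\pi\nu)^{-4}\cos(2\pi\nu\tau).$$

This is the periodic fourth Bernoulli polynomial divided by $24$, and $\|G\|^2=1/1209600$. Let $G_0$ be the sum of its odd harmonics, scaled to norm one. The functions $G_0(2^i\tau)$ are orthonormal, and

$$G(\tau)=\|G\|(1-2^{-8})^{1/2}\sum_{i\ge0}2^{-4i}G_0(2^i\tau). \tag{A.10}$$

Let $\Pi_j$ be the projection on the periodic cubic splines with knots at the multiples of $1/j$. Equality in Lemma 4 suggests giving weight $2^{i/2}$ to $G_0(2^i\tau)$. The next lemma shows that the resulting function also escapes detection by the non-dyadic multiples of $k_0$.

**Lemma 6.** *For every $J\ge1$, the function $h(\tau)=\sum_{i=0}^{J-1}2^{i/2}G_0(2^i\tau)$ satisfies $\|\Pi_jh\|^2\le j-1$ for all $j\ge1$.*

*Proof.* The range of $\Pi_j$ has an orthogonal basis consisting of the constant and the functions $\sum_{\nu\equiv l\,(\mathrm{mod}\,j)}\nu^{-4}e^{2\pi\mathrm i\nu\tau}$, for $l=1,\dots,j-1$.

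Let $u_\nu=2^{1/2}\cos(2\pi\nu\tau)$, and let $\Delta_\nu$ be the distance from $\nu$ to $j\mathbb Z$. Then

$$\|\Pi_ju_\nu\|\le(\Delta_\nu/\nu)^4.$$

This includes the case $\nu\equiv j/2$, because that residue class has two elements of modulus $\Delta_\nu$. For $\nu=2^il$ with $l$ odd, the coefficient of $u_\nu$ in $h$ has modulus at most $2^{i/2}l^{-4}\le\nu^{1/2}$.

Write $j=(1+\theta)N$, with $N$ a power of two and $0\le\theta<1$. The part of $h$ at frequencies not divisible by $N$ has squared norm at most $N-1$. At $\nu=Nl$, for any $l\geq1$, we have

$$\Delta_\nu/\nu\le\min\{\theta,(1+\theta)/(2l)\}.$$

If $\theta\le1/2$, the triangle inequality gives

$$\|\Pi_jh\|\le(N-1)^{1/2}+\theta N^{1/2}\Big(\frac18+\frac{27}{64}\sum_{l\ge2}l^{-5/2}\Big)\le(N-1)^{1/2}+0.27\,\theta N^{1/2}.$$

This suffices, because $(j-1)^{1/2}-(N-1)^{1/2}\ge0.44\,\theta N^{1/2}$.

If $\theta>1/2$, no sum or difference of two distinct members of $\{1,2,4,\dots,N\}$ is a multiple of $j$. The corresponding $\Pi_ju_\nu$ are therefore orthogonal. The residue class of $N$ contains $-\theta N$ but not $-N$, so

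$$\|\Pi_ju_N\|^2\le\theta^8/(1+\theta^8)\le\theta^4/2.$$

These frequencies contribute at most $(N-1+N\theta^4/2)^{1/2}$ to $\|\Pi_jh\|$. All other frequencies contribute at most

$$N^{1/2}\Big\{\Big(\sum_{l\ge3,\ l\text{ odd}}l^{-8}\Big)^{1/2}+\sum_{l\ge2}l^{-7/2}\Big\}\le0.15\,N^{1/2}.$$

Since $\theta-\theta^4/2\ge15/32$ on $[1/2,1]$,

$$(j-1)^{1/2}-(N-1+N\theta^4/2)^{1/2}\ge\frac{(15/32)N^{1/2}}{2^{1/2}+(3/2)^{1/2}}\ge0.17\,N^{1/2}.\qquad∎$$

*Rescaling.* Put $\varphi=g_a^{(4)}/(F')^4$, so that $\int\varphi^2\,dF=I^2$. For fixed Lipschitz periodic $h$ and fixed $j$, as $k\to\infty$ with $l=jk\le k_1$,

$$\|\varphi h(kF)\|\to I\|h\|,\qquad\|P_l\{\varphi h(kF)\}-\varphi\,(\Pi_jh)(kF)\|\to0. \tag{A.11}$$

The first limit is a Riemann sum. For the second, the interior B-splines $N_i$ of $\mathcal S_l$ differ uniformly by $o(1)$ from $N^\circ(lF-i)$, where $N^\circ$ is the cardinal B-spline. The boundedly many others are supported on a set of mass $O(1/l)$. Freezing $\varphi$ on the support of each B-spline shows that $\varphi\,(\Pi_jh)(kF)$ is within $o(1)$ of $\mathcal S_l$.

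For $\tilde h=h-\Pi_jh$ and interior $i$,

$$l\langle N_i,\varphi\tilde h(kF)\rangle=\varphi(\xi_i)\int N^\circ(\tau-i)\tilde h(\tau/j)\,d\tau+o(1)=o(1),$$

because a periodised B-spline lies in the range of $\Pi_j$. For the other $i$ the left side is $O(1)$. By (A.1), $\|P_lu\|^2\le Cl\sum_i\langle N_i,u\rangle^2$, which proves (A.11).

We also use the approximation of Barrow & Smith (1978), in the form given by Zhou et al. (1998). Suppose that $l$ knot spacings have bounded ratios and that adjacent spacings differ uniformly by $o(1/l)$. Then a four times continuously differentiable function $g_a$ equals a cubic spline plus

$$g_a^{(4)}(t)(\xi_{i+1}-\xi_i)^4\,G\{(t-\xi_i)/(\xi_{i+1}-\xi_i)\}+o(l^{-4}),$$

uniformly in $i$ and $t\in[\xi_i,\xi_{i+1}]$. Our knots meet these conditions. Since $\Pi_1G=0$, (A.11) gives

$$\|l^4(g_a-P_lg_a)-\varphi G(lF)\|\to0\quad\text{uniformly for }k_0\le l\le k_1. \tag{A.12}$$

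*Upper bound.* By (A.12) and Pythagoras' theorem, Lemma 4 applies to $g_a$ with $A=I\|G\|(1-2^{-8})^{1/2}+o(1)$. Together with Lemma 3, this gives $|T_n-Z_n|\le B^*+o_p(1)$ along every sequence in $\mathcal H^r$.

*Attainment.* Fix $\theta\in(0,1)$ and $J$, and take $h$ from Lemma 6. Write $k=k_0$, which is $O\{(\log n)^{1/7}\}$, and put

$$f_1(t)=n^{-9/20}\{t-F_n^{-1}(1/k)\}_+^3,\qquad f_2=\theta\Big(\frac{2\mu\lambda k}{bn}\Big)^{1/2}I^{-1}\varphi\,h(kF).$$

The term $f_2$ creates the bias. The term $f_1$ belongs to $\mathcal S_k$ and excludes the competing models that do not contain $\mathcal S_k$.

The sum $f_1+f_2$ is Lipschitz with constant $O(n^{-9/20})$. Extend it to the line with the same constant and mollify it at scale $n^{-1/10}$ to obtain $f$. Then $\|f-f_1-f_2\|_\infty=O(n^{-11/20})$. The first four derivatives of $f$ tend uniformly to zero, so $f\in\mathcal H^r$ for large $n$.

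Let $L=2^J+2$ and $k\le l\le Lk$. By (A.2) and $\|g_l\|\to0$,

$$\langle X-P_lX,\,f-P_lf\rangle=o_p(\|f-P_lf\|).$$

Hence $\min_{\mathcal D_l}\|\delta\|^2=\{1+o_p(1)\}\|f-P_lf\|^2$. Lemma 2 and (A.6) now give

$$R_l-Q(0)=\{b/2+o_p(1)\}\,n\|f-P_lf\|^2+o_p(\lambda k). \tag{A.13}$$

We compare $k$ with three kinds of candidate.

(i) Let $l=jk$ with $2\le j\le L$. By (A.11), (A.13) and Lemma 6,

$$R_k-R_l\le\{\theta^2(j-1)+o_p(1)\}\mu\lambda k.$$

As $\theta<1$, we have $\mathrm{BIC}(l)>\mathrm{BIC}(k)$.

(ii) Let $l\le Lk$ not be a multiple of $k$. Then $1/k$ is at least $1/(kl)$ from every $i/l$. Members of $\mathcal S_l$ are thus cubic polynomials on an interval of half-length $c/(kl)$ about the knot of $f_1$. Rescaling this interval gives

$$\|f_1-P_lf_1\|\ge cn^{-9/20}(kl)^{-7/2}.$$

By (A.13), $R_l-R_k\ge n^{1/20}$, so again $\mathrm{BIC}(l)>\mathrm{BIC}(k)$.

(iii) Let $l>Lk$. Since $\|h\|^2=2^J-1$, (A.13) gives $R_k\le Q(0)+2^J\mu\lambda k$. The same conclusion follows from (A.7).

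Thus $\hat k=k_0$ with probability tending to one. The last two terms of (A.9) are $o_p(1)$, and $g_k\perp f_1$. By Lemma 3 and (A.10)–(A.12),

$$T_n-Z_n\to\theta\,\frac{(2b\mu\omega)^{1/2}I}{\sigma}\int_0^1Gh=\theta\,(1-2^{-7J/2})\,B^*$$

in probability. Letting $\theta\to1$ and $J\to\infty$ sufficiently slowly gives the required sequence. The upper bound and this sequence together prove (3.2). ∎
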